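# Exactly optimal splitting algorithms with inertial and correction terms for a prescribed order of oracle calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inclusions in a Hilbert space built from maximal monotone operators and convex subdifferentials, coupled by scalar coefficients and evaluated in an order fixed in advance. In sufficiently high dimension, the least worst-case squared distance to a solution that any deterministic method can reach equals the value of an explicit semidefinite program. An algorithm with inertial and correction terms, whose coefficients are read off from the program, attains this value. The same holds for the objective error in minimizing a sum of smooth convex functions and one convex function whose proximal maps are available for all step sizes. For a sum of $n\ge2$ maximal monotone operators with arbitrary resolvent steps, a cyclic variant has the asymptotically smallest residual among all prescribed orders. Applications are given to finite sums with unequal gradient budgets and to Douglas–Rachford splitting.

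**Keywords:** Proximal point algorithm; operator splitting; inertial and correction terms; performance estimation; oracle complexity

**2020 Mathematics Subject Classifications:** 90C25; 90C60; 68Q25; 47H05; 90C22

## 1. Introduction

Let $A_1,\dots,A_n$ be maximal monotone operators on a real Hilbert space $H$. We are concerned with the problem

$$\text{find } x\in H \text{ such that } 0\in A_1x+\dots+A_nx. \tag{1}$$

For one operator $A$, the basic method is the proximal point algorithm $y_{k+1}=J_\lambda^A(y_k)$, where $J_\lambda^A=(I+\lambda A)^{-1}$ [1]. Alvarez and Attouch [2] added an inertial term. Kim [3] added a correction term and obtained the residual rate $O(1/k)$, and Maingé [4] proved weak convergence for a related scheme. Izuchukwu, Shehu and Yao [5] used two correction terms:

$$w_k=y_k+\alpha(y_k-y_{k-1})+\delta(1+\alpha)(w_{k-1}-y_k)-\alpha\delta(w_{k-2}-y_{k-1}),\qquad y_{k+1}=J_\lambda^A(w_k). \tag{2}$$

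They applied (2) to Douglas–Rachford splitting [6], observed a numerical gain, and proposed a worst-case analysis by performance estimation as future work. We address the question behind this line of research. Which inertial and correction terms are best, and can any other use of the same evaluations do better?

Performance estimation [7–9] computes the worst case of a given method. Optimizing the coefficients of the method is in general a nonconvex problem [10], and its solution does not exclude a better method of another form. Exactly optimal methods have therefore been found one setting at a time, each with its own lower-bound construction. Examples are smooth convex minimization [11,12], smooth strongly convex minimization [13,14], one monotone operator [3,15,16], and one smooth plus one nonsmooth convex function [17]. The two projection oracles of the Douglas–Rachford method are studied in [18]. Convex design procedures for asymptotic rates of stationary methods appear in [19,20], without lower bounds for arbitrary methods.

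### 1.1. Contributions

Throughout, methods are deterministic, the order of the calls is fixed in advance, and lower bounds require $\dim H$ to be large enough.

- **Distance (Theorem 3.7).** Consider any number of monotone operators and subdifferentials, coupled by scalar coefficients and called in any prescribed order. Under a nondegeneracy condition, the minimax squared distance is the value of a semidefinite program whose size is linear in the number of calls. Algorithm 1 attains it.
- **Objective value (Theorem 3.9).** The same is true for a sum of smooth convex functions, a known multiple of $\|x\|^2$, and one convex function with freely chosen proximal steps.
- **Residual (Theorem 3.10).** For (1) with $n\ge 2$ and freely chosen resolvent steps, the best normalized residual after $N$ calls is asymptotic to $\sqrt{(n^2-1)/3}\,/N$. The cyclic order attains this.

In the first two settings, optimal design is thus a convex problem. Function values, unlimited memory and adaptive coefficients cannot improve its answer. To our knowledge, no such theorem was known for an arbitrary number of terms and an arbitrary order.

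One consequence changes the order of complexity. If the gradient of the $L_i$-smooth term of a finite sum is evaluated $N_i$ times, the best objective error is of order $\sum_iL_i/N_i^2$, with constants independent of $n$ (Theorem 4.1).

Several ingredients are classical. The correction step is the update used in $H^\infty$ estimation [21], and the averaging argument is that of accelerated methods such as [22]. The lower bounds combine resisting oracles [23], monotone extension in the manner of [24], and convex interpolation as in [8,14].

### 1.2. Outline

Section 2 describes the model. Section 3 presents the algorithms and proves their optimality. Section 4 contains applications, Section 5 compares the programs with known constants, and Section 6 concludes.

## 2. Preliminaries

Linear and quadratic forms on $\mathbb R^m$ act on $\xi=(\xi^{(1)},\dots,\xi^{(m)})\in H^m$ by

$$p(\xi)=\sum_jp^{(j)}\xi^{(j)},\qquad P(\xi)=\sum_{j,l}P_{jl}\langle \xi^{(j)},\xi^{(l)}\rangle .$$

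We identify them with vectors and symmetric matrices. The product $pq$ is the quadratic form $\langle p(\xi),q(\xi)\rangle$. For $g\in\mathbb R^m$ and $\nu\in H$, we write $g\nu=(g^{(j)}\nu)_j$. For a subspace $Z\subseteq\mathbb R^m$, $Z_H$ is the span of all $g\nu$ with $g\in Z$.

**Definition 2.1.** A *model* consists of linear forms $p_i,q_i$ on $\mathbb R^m$, $i=1,\dots,n$. Each index $i$ is labelled a *monotone block* or a *convex block*. An *instance* assigns a maximal monotone operator $B_i$ to each block. On convex blocks, $B_i=\partial\phi_i$ with $\phi_i$ proper, closed and convex. A *solution* is a $\xi\in H^m$ such that

$$q_i(\xi)\in B_i(p_i(\xi)),\qquad i=1,\dots,n. \tag{3}$$

For a convex block, put $\Gamma_i(x,u)=\phi_i(x)+\phi_i^*(u)-\langle x,u\rangle$. This is nonnegative, and it vanishes exactly on the graph of $B_i$. We refer to [25] for such standard facts.

**Remark 2.2.** Let $\mu,\beta\ge0$. The operator $A-\mu I$ is maximal monotone and $\beta$-cocoercive exactly when

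$$\{(x-\beta(u-\mu x),\,u-\mu x):u\in Ax\}$$

is the graph of a maximal monotone operator $B$. The case $B=\partial\phi$ corresponds to $A=\partial f$, where $f-\frac\mu2\|\cdot\|^2$ is the Moreau envelope of $\phi$ with parameter $\beta$. For $\beta>0$, these envelopes are precisely the convex functions with $1/\beta$-Lipschitz gradient.

Evaluating $J^A_\sigma$ is equivalent to evaluating $J^B_\lambda$ with $\lambda=\beta+\sigma/(1+\sigma\mu)$. If $\beta>0$, evaluating $A$ is equivalent to evaluating $J_\beta^B$.

Hence (3) contains (1), with separate constants $\mu_i,\beta_i$ for each term and with forward or backward steps. One takes $\xi=(x,u_1,\dots,u_{n-1})$, where $u_i\in A_ix$ and $u_n=-\sum_{i<n}u_i$.

**Definition 2.3.** An *order* is a list $i_1,\dots,i_N$ of blocks. Each call is either *prescribed*, with a given $\lambda_k>0$, or *free*. At call $k$, a *deterministic method* chooses $w_k\in H$, and also $\lambda_k>0$ if the call is free, as arbitrary functions of the earlier answers. It receives

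$$x_k=J_{\lambda_k}^{B_{i_k}}(w_k),\qquad u_k=(w_k-x_k)/\lambda_k,$$

together with $\phi_{i_k}(x_k)$ for a convex block. Finally it outputs at most $m$ vectors.

By translation and scaling, we take the starting point to be $0$ and the bound on the initial error to be $1$.

**Lemma 2.4.** *Let $p,q$ be linearly independent and let $\tau>0$. If $P\succeq0$ and $P-2\tau pq\succeq0$, then $P\succeq\frac{\tau}{2\lambda}(p+\lambda q)^2$ for some $\lambda>0$.*

*Proof.* The minimum of $P$ subject to $p=x$, $q=u$ is a form $ax^2+2bxu+cu^2$. With $G=\sqrt{ac}$, the hypotheses give $|b|\le G$ and $|b-\tau|\le G$, so $G>0$. For $\lambda=\sqrt{c/a}$, the form equals

$$\frac{G+b}{2\lambda}(x+\lambda u)^2+\frac{G-b}{2\lambda}(x-\lambda u)^2,$$

where $G+b\ge\tau$ and $G-b\ge0$. ∎

## 3. Proposed methods and optimality

When discussing call $k$, we abbreviate $i=i_k$, $p=p_i$ and $q=q_i$.

**Assumption 3.1.** At a prescribed call, $p+\lambda_kq\ne0$. At a free call, $p$ and $q$ are linearly independent.

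This always holds for (1) with $n\ge2$.

**Definition 3.2.** Given a quadratic form $P_0$ and numbers $\tau_k\ge0$, put

$$t_i^k=\sum_{j\le k,\ i_j=i}\tau_j,\qquad P_k=P_0-2\sum_it_i^k\,p_iq_i .$$

At a free call, let $\Delta_k=0$. At a prescribed call, let

$$\Delta_k=\tfrac12\big(a_k\lambda_k^{-1}p^2+2\tau_k\,pq+b_k\lambda_kq^2\big),$$

where $a_k=b_k=\tau_k$ on a monotone block, while on a convex block

$$a_kb_k\ge\tau_k^2,\qquad 0\le a_k,b_k\le t_i^k. \tag{4}$$

These data form an *admissible path from $P_0$* if

$$P_{k-1}\succeq\Delta_k\quad(1\le k\le N),\qquad P_N\succeq0. \tag{5}$$

Conditions (4) and (5) are semidefinite constraints. Since $\Delta_k\succeq0$, they imply $P_k\succeq0$ for all $k$.

An admissible path determines the coefficients of our method. Calls with $\tau_k=0$ are skipped. At a free call, choose $\lambda_k$ by Lemma 2.4 and put $b_k=\tau_k$. Define

$$\Lambda_k=\lambda_kb_k/\tau_k,\qquad \alpha_k=\max\{1,b_k/\tau_k\},\qquad \alpha_k'=\max\{1,\tau_k/b_k\}.$$

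In every case,

$$M_k:=P_{k-1}-\frac{\tau_k}{2\Lambda_k}(p+\Lambda_kq)^2=P_k-\frac{\tau_k}{2\Lambda_k}(p-\Lambda_kq)^2\succeq0. \tag{6}$$

Hence $p-\Lambda_kq$ lies in the range of $P_k$. Choose $g_k\in\mathbb R^m$ with $P_kg_k=\frac{\tau_k}{\Lambda_k}(p-\Lambda_kq)$.

**Algorithm 1 (Splitting with inertial and correction terms)**

1. Set $\xi_0=0$, and set $\bar x_i=\bar u_i=0$ for every block.
2. For $k=1,\dots,N$, compute
$$\begin{aligned}
w_k&=\bar x_i+\frac{p(\xi_{k-1})-\bar x_i}{\alpha_k}+\lambda_k\Big(\bar u_i+\frac{q(\xi_{k-1})-\bar u_i}{\alpha_k'}\Big),\\
x_k&=J^{B_i}_{\lambda_k}(w_k),\qquad u_k=(w_k-x_k)/\lambda_k,\\
\tilde x_k&=x_k+(\alpha_k-1)(x_k-\bar x_i),\qquad \tilde u_k=u_k+(\alpha_k'-1)(u_k-\bar u_i),\\
\xi_k&=\xi_{k-1}+g_k\big(\tilde x_k-p(\xi_{k-1})\big),\\
(\bar x_i,\bar u_i)&\leftarrow(\bar x_i,\bar u_i)+\frac{\tau_k}{t_i^k}(\tilde x_k-\bar x_i,\ \tilde u_k-\bar u_i).
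\end{aligned}$$

**Remark 3.3.** The third line is an inertial extrapolation and the fourth is a correction. Between calls, the method stores $m+2n$ vectors. Its coefficients do not depend on the instance.

### 3.1. Upper bounds

**Lemma 3.4.** *For every $\xi\in H^m$,*

$$P_N(\xi-\xi_N)+2\sum_k\tau_k\langle\tilde x_k-p_{i_k}(\xi),\ \tilde u_k-q_{i_k}(\xi)\rangle\le P_0(\xi). \tag{7}$$

*This remains true if $\alpha_k,\alpha_k'$ are replaced by other positive numbers with the same ratio.*

*Proof.* Fix $k$ and write $\tau=\tau_k$, $\Lambda=\Lambda_k=\lambda_k\alpha_k/\alpha_k'$, $e=\xi-\xi_{k-1}$ and $\nu=\tilde x_k-p(\xi_{k-1})$. The equation $x_k+\lambda_ku_k=w_k$ gives $\tilde u_k-q(\xi_{k-1})=-\nu/\Lambda$. By polarization,

$$P_{k-1}(e)-2\tau\langle\tilde x_k-p(\xi),\tilde u_k-q(\xi)\rangle=M_k(e)+\frac{\tau}{2\Lambda}\|(p-\Lambda q)(e)-2\nu\|^2 .$$

By (6) and the choice of $g_k$, the right side equals $P_k(e-g_k\nu)$ plus a term independent of $e$. Taking $e=g_k\nu$ shows that this term is nonnegative. Since $e-g_k\nu=\xi-\xi_k$, summation gives (7). ∎

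**Lemma 3.5.** *Let $i$ be a convex block with $t_i^N>0$, and let $x^*,u^*\in H$. With the final averages $\bar x_i,\bar u_i$, put*

$$G_i(x^*,u^*)=\Gamma_i(\bar x_i,\bar u_i)+\langle\bar x_i-x^*,\bar u_i-u^*\rangle .$$

*Then*

$$\sum_{k:\,i_k=i}\tau_k\langle\tilde x_k-x^*,\tilde u_k-u^*\rangle\ \ge\ t_i^NG_i(x^*,u^*)\ \ge\ -t_i^N\,\Gamma_i(x^*,u^*). \tag{8}$$

*Proof.* Define the convex functions $\Phi(x)=\phi_i(x)-\langle x,u^*\rangle$ and $\Psi(u)=\phi_i^*(u)-\langle x^*,u-u^*\rangle$. They satisfy

$$\Phi(x)+\Psi(u)=\Gamma_i(x,u)+\langle x-x^*,u-u^*\rangle .$$

We have $\Gamma_i(x_k,u_k)=0$, $\Gamma_i\ge0$ and $\min\{\alpha_k,\alpha_k'\}=1$. Therefore, with the averages held before call $k$,

$$\langle\tilde x_k-x^*,\tilde u_k-u^*\rangle\ge\alpha_k\Phi(x_k)-(\alpha_k-1)\Phi(\bar x_i)+\alpha_k'\Psi(u_k)-(\alpha_k'-1)\Psi(\bar u_i).$$

The new $\bar x_i$ gives weight $\tau_k\alpha_k/t_i^k$ to $x_k$ and the remaining weight to the old $\bar x_i$. This is a convex combination by (4). The same holds for $\bar u_i$. At the first call with $\tau_k>0$ we have $\alpha_k=\alpha_k'=1$, so the old averages do not occur.

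By convexity, $\tau_k$ times the right side is at least the increase of $t_i\,(\Phi(\bar x_i)+\Psi(\bar u_i))$ at call $k$. Summation proves the first inequality. The second follows from

$$G_i(x^*,u^*)+\Gamma_i(x^*,u^*)=\Gamma_i(\bar x_i,u^*)+\Gamma_i(x^*,\bar u_i)\ge0.\qquad∎$$

### 3.2. Lower bounds

The next result turns the absence of an admissible path into a hard instance for every method. "Admissible on $Z$" means that (5) holds for the forms restricted to $Z$.

**Proposition 3.6.** *Let Assumption 3.1 hold on a subspace $Z\subseteq\mathbb R^m$. Let $V,V'\succeq0$, let $W$ be a quadratic form that is nonnegative on $Z$, and let $\mathcal I$ be a set of convex blocks. Call $\varepsilon\ge0$ feasible if some path from $P_0=\varepsilon V+V'$ is admissible on $Z$ and satisfies*

$$P_N\succeq W\ \text{ on }\mathbb R^m,\qquad t_i^N\le1\quad(i\in\mathcal I). \tag{9}$$

*The set of feasible $\varepsilon$ is closed. If $\varepsilon\ge 0$ is not feasible and $\dim H\ge(N+2)(m+1)$, then for every deterministic method there are an instance and a point $\xi=\xi'+\xi''\in H^m$ such that:*

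*(i) $V(\xi)\le1$, $\xi'\in Z_H$, and the components of $\xi''$ are orthogonal to those of $\xi'$ and to the output;*

*(ii) $q_i(\xi)\in B_i(p_i(\xi))$ for $i\notin\mathcal I$;*

*(iii) $W(\xi'')>\varepsilon+V'(\xi)+2\sum_{i\in\mathcal I}\Gamma_i(p_i(\xi),q_i(\xi))$;*

*(iv) if all calls to a convex block $i$ are free, then $\operatorname{dom}\phi_i$ is a polytope that contains $p_i(\xi)$ and lies in $\{x:\|x\|\le\|p_i(\xi)\|\}$.*

*Proof.* **Step 1: compactness.** Keep the conditions $\tau_k,a_k,b_k\ge0$, $a_kb_k\ge\tau_k^2$, and $a_k=b_k=\tau_k$ on monotone blocks. They define a product $\mathcal C$ of closed convex cones. The remaining conditions are $P_{k-1}\succeq\Delta_k$ on $Z$, the upper bounds in (4), and (9). They are affine. Relax each by $\eta$ times the identity, where $0\le\eta\le1$.

For bounded $\varepsilon$, the relaxed solutions are uniformly bounded, by induction on $k$.

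- At a free call, the next matrix inequality gives $P_k\succeq-I$ on $Z$. Testing at a vector with $p=q=1$ bounds $\tau_k$.
- At a prescribed call, $a_k,b_k\le\tau_k+C$ for a constant $C$, and then $a_kb_k\ge\tau_k^2$ gives $a_k,b_k\ge\tau_k-C$. Thus $\Delta_k=\frac{\tau_k}{2\lambda_k}(p+\lambda_kq)^2+O(1)$, and Assumption 3.1 bounds $\tau_k$.

This proves closedness. It also shows that an infeasible system stays infeasible for some $\eta>0$.

**Step 2: multipliers.** Separate the convex set of relaxed slacks from the open cone of positive definite matrices and positive numbers. We obtain positive semidefinite multipliers, not all zero, for which the unrelaxed Lagrangian is negative on $\mathcal C$.

Factor the multiplier of $P_{k-1}\succeq\Delta_k$ as the Gram matrix of some $\xi^k\in Z_{E_k}$. Factor that of $P_N\succeq W$ as the Gram matrix of $\xi^{N+1}\in E_{N+1}^m$. Here the $E_k$ are mutually orthogonal copies of $\mathbb R^m$. Set $\xi'=\sum_{k\le N}\xi^k$ and $\xi''=\xi^{N+1}$.

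Let $2\rho_k$, $2\rho_k'$ and $2\kappa_i$ be the multipliers of $b_k\le t_i^k$, $a_k\le t_i^k$ and $t_i^N\le1$. Absent constraints receive multiplier zero. For call $k$, put

$$\psi_k=\sum_{j>k}\langle p(\xi^j),q(\xi^j)\rangle,\qquad R_k=\sum_{j\ge k,\ i_j=i}\rho_j-\kappa_i,\qquad R_k'=\sum_{j\ge k,\ i_j=i}\rho_j' .$$

The Lagrangian is

$$P_0(\xi)-W(\xi'')+2\sum_i\kappa_i-2\sum_k\Big[\tau_k(\psi_k-R_k-R_k')+\tfrac12\Delta_k(\xi^k)+\rho_kb_k+\rho_k'a_k\Big].$$

Its value at $0$ is negative. Rescale the multipliers so that $V(\xi)=1$, or by a large factor if $V(\xi)=0$. Then

$$V(\xi)\le1,\qquad W(\xi'')>\varepsilon+V'(\xi)+2\sum_i\kappa_i. \tag{10}$$

Each bracket is nonnegative on its cone, since the Lagrangian is bounded above. Substituting $(\tau_k,a_k,b_k)=(\pi\pi',\pi'^2,\pi^2)$ gives

$$\pi\pi'\psi_k+\frac{\|(\pi'p+\lambda_k\pi q)(\xi^k)\|^2}{4\lambda_k}\ \ge\ \pi\pi'(R_k+R_k')-\rho_k\pi^2-\rho_k'\pi'^2 . \tag{11}$$

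This holds for all $\pi,\pi'\ge0$ on a convex block, and for $\pi=\pi'\ge 0$ on a monotone block. At a free call it holds without the fraction.

**Step 3: hiding the solution.** We embed the spaces $E_k$ into $H$ one at a time. Let $H_0=\{0\}$. On receiving $w_k$, embed $E_k$ orthogonally to $H_{k-1}+\mathbb Rw_k$, and put

$$H_k=(H_{k-1}+\mathbb Rw_k)\oplus E_k .$$

We shall answer with some $x\in H_k$ and $u=(w_k-x)/\lambda_k$. At the end, embed $E_{N+1}$ orthogonally to $H_N$ and to the output. The dimension suffices, and (i) follows. Every inner product used at call $k$ is already determined, because later spaces are orthogonal to $H_k$.

Fix $k$, and let $j,l$ range over the earlier calls to the same block. Put $X=x-p(\xi)$ and $U=u-q(\xi)$, and define $X_j,U_j$ in the same way from the earlier answers. Take nonnegative weights with

$$\pi+\sum_j\theta_j=1,\qquad\pi'+\sum_j\theta_j'=1,$$

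and set $\bar U=\sum\theta_jU_j$ and $\bar X=\sum\theta_j'X_j$. On a monotone block, take $\theta=\theta'$. We claim that

$$\max_{x\in H_k}\ \langle X-\bar X,U-\bar U\rangle\ \ge\ \pi\pi'(R_k+R_k')-\rho_k\pi^2-\rho_k'\pi'^2 . \tag{12}$$

The components orthogonal to $H_k$ contribute $\pi\pi'\psi_k$. The projection $e$ of $(X-\bar X)+\lambda_k(U-\bar U)$ onto $H_k$ does not depend on $x$, so the largest contribution from $H_k$ is $\|e\|^2/(4\lambda_k)$. The $E_k$-component of $e$ is $-(\pi'p+\lambda_k\pi q)(\xi^k)$. Hence (11) gives (12).

At a free call it suffices to take for $x$ the projection of $\sum\theta_j'x_j+\pi'p(\xi)$ onto $H_k$, which makes the contribution from $H_k$ zero. This point lies in the ball in (iv) if the earlier answers do. In the situation of (iv), we restrict $x$ to that ball throughout.

Below we use the minimax theorem for functions that are strongly concave in $x$ and affine in weights ranging over a compact convex set.

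**Step 4: answering a monotone block.** Add the index $0$, with $X_0=U_0=0$ and $\theta_0=\pi$. By induction, the pairs $(X_j,U_j)$ form a monotone set. We have

$$\sum_j\theta_j\langle X-X_j,U-U_j\rangle=\langle X-\bar X,U-\bar U\rangle+\tfrac12\sum_{j,l}\theta_j\theta_l\langle X_j-X_l,U_j-U_l\rangle . \tag{13}$$

The right side of (12) is zero here. So the maximum of (13) over $x$ is nonnegative for all weights. By minimax, a single $x$ makes every $\langle X-X_j,U-U_j\rangle$ nonnegative. We answer with it.

After the last call, extend the answers and the pair $(p(\xi),q(\xi))$ to a maximal monotone graph.

**Step 5: answering a convex block.** We maintain numbers $\Phi_j,\Psi_j$ with

$$\Phi_j+\Psi_l\ge\langle X_j,U_l\rangle\ \ (\text{equality if }j=l),\qquad \Phi_j\ge R_j-\rho_j,\qquad\Psi_j\ge R_j'-\rho_j' . \tag{14}$$

In particular, $\Phi_j\ge R_k$ and $\Psi_j\ge R_k'$ for the earlier calls $j$. Define

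$$\begin{aligned}
K(X)&=\max\big\{R_k-\rho_k,\ \max_j(\langle X,U_j\rangle-\Psi_j)\big\},\\
K'(U)&=\max\big\{R_k'-\rho_k',\ \max_j(\langle X_j,U\rangle-\Phi_j)\big\}.
\end{aligned}$$

The quantity $\langle X,U\rangle-K(X)-K'(U)$ is the minimum over the weights of

$$\langle X,U\rangle-\langle X,\bar U\rangle-\langle\bar X,U\rangle+\sum_j\theta_j\Psi_j+\sum_j\theta_j'\Phi_j-\pi(R_k-\rho_k)-\pi'(R_k'-\rho_k'). \tag{15}$$

By (14),

$$\langle\bar X,\bar U\rangle\le(1-\pi)\sum_j\theta_j'\Phi_j+(1-\pi')\sum_j\theta_j\Psi_j .$$

Also $\sum\theta_j'\Phi_j\ge(1-\pi')R_k$ and $\sum\theta_j\Psi_j\ge(1-\pi)R_k'$. Therefore (15) is at least

$$\langle X-\bar X,U-\bar U\rangle-\pi\pi'(R_k+R_k')+\pi\rho_k+\pi'\rho_k' .$$

By (12), its maximum over $x$ is at least $(\pi-\pi^2)\rho_k+(\pi'-\pi'^2)\rho_k'\ge0$. By minimax, some $x$ satisfies $\langle X,U\rangle\ge K(X)+K'(U)$.

Answer with this $x$. Put $\Phi_k=K(X)$ and $\Psi_k=\langle X,U\rangle-\Phi_k$, and report the function value $\Phi_k+\langle q(\xi),X\rangle$. Then (14) persists.

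After the last call, let $\Phi$ be the largest convex function with $\Phi(0)\le0$ and $\Phi(X_j)\le\Phi_j$ for all calls $j$ to this block. It is proper and closed, its domain is the convex hull of $0$ and the $X_j$, and

$$\Phi^*(U)=\max\big\{0,\ \max_j(\langle X_j,U\rangle-\Phi_j)\big\}.$$

By (14), $\Phi^*(U_j)\le\Psi_j$ and $\Phi^*(0)\le\kappa_i$. The Fenchel–Young inequality now forces $\Phi(X_j)=\Phi_j$ and $U_j\in\partial\Phi(X_j)$. Thus

$$\phi_i(x)=\Phi(x-p(\xi))+\langle q(\xi),x-p(\xi)\rangle$$

reproduces all answers. Moreover, $\Gamma_i(p(\xi),q(\xi))=\Phi(0)+\Phi^*(0)\le\kappa_i$. Since $\kappa_i=0$ for $i\notin\mathcal I$, this gives (ii). Together with (10) it gives (iii). The description of the domain gives (iv). ∎

### 3.3. Optimal distance to a solution

Let $V,W\succeq0$ measure the initial and final errors. The worst-case error of a method with output $\hat\xi$ is the supremum of $W(\hat\xi-\xi)$ over all instances and all their solutions $\xi$ with $V(\xi)\le1$. We use the convention $\min\emptyset=+\infty$.

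**Theorem 3.7.** *Fix a model and an order satisfying Assumption 3.1, and let $\dim H\ge(N+2)(m+1)$. The least worst-case error of a deterministic method is*

$$\varepsilon^*=\min\{\varepsilon\ge0:\ \text{some admissible path from }\varepsilon V\text{ has }P_N\succeq W\}. \tag{16}$$

*If $\varepsilon^*<\infty$, Algorithm 1 with an optimal path satisfies $W(\xi_N-\xi)\le\varepsilon^*V(\xi)$ for every solution $\xi$, in any dimension.*

*Proof.* Use Proposition 3.6 with $Z=\mathbb R^m$, $V'=0$ and $\mathcal I=\emptyset$. By closedness, a finite minimum is attained. At a solution, the sum in (7) is nonnegative, by monotonicity and (8). This proves the upper bound.

If $0\le\varepsilon<\varepsilon^*$, the proposition gives, for every method, a solution with $V(\xi)\le1$ and $W(\hat\xi-\xi)\ge W(\xi'')>\varepsilon$. ∎

**Remark 3.8.** If all calls to a block are free, (16) does not depend on whether that block is convex or monotone. For this error, knowing that an operator is a subdifferential can therefore help only when some of its steps are prescribed, as they are for gradient calls.

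### 3.4. Optimal objective value

Consider the minimization of

$$F(x)=\tfrac\mu2\|x\|^2+f_0(x)+f_1(x)+\dots+f_n(x),\qquad n\ge1. \tag{17}$$

Here $\mu\ge0$ is known and $f_0=\phi_0$ is proper, closed and convex. For $i\ge1$, $f_i$ is convex with $L_i$-Lipschitz gradient, $L_i>0$. We write it as the Moreau envelope of $\phi_i$ with parameter $1/L_i$. A gradient call is then a prescribed call with $\lambda=1/L_i$.

Use the $m=2n+3$ variables $\xi=(z,y,d_1,\dots,d_n,v_0,\dots,v_n)$ and the forms

$$p_0=z,\qquad p_i=z-\frac{d_i+v_i}{L_i}\ \ (i\ge1),\qquad q_i=v_i,\qquad h=\mu y+\sum_{i=0}^nv_i .$$

Put

$$Z=\ker h,\qquad V=z^2,\qquad V'=\mu(y-z)^2+\sum_{i\ge1}d_i^2/L_i,\qquad W=-2zh .$$

Each pair $p_i,q_i$ is linearly independent on $Z$.

**Theorem 3.9.** *Fix an order in which all calls to $f_0$ are free, and let $\dim H\ge(N+2)(2n+4)$. Let $\varepsilon^*$ be the least $\varepsilon\ge0$ for which some path from $\varepsilon V+V'$ is admissible on $Z$, has $P_N\succeq W$, and has $t_i^N\le1$ for all $i$.*

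*Over all problems (17) with a minimizer of norm at most $1$, the least worst-case value of $F(\hat x)-\min F$ for a deterministic method is $\varepsilon^*/2$. If finite, it is attained by running Algorithm 1 on $Z$ and returning a fixed linear combination of the $\bar x_i,\bar u_i$. This upper bound holds in any dimension.*

*Proof.* Write each $f_i(\hat x)$ through its conjugate, and each $f_i(z)$, $i\ge1$, as the minimum that defines the envelope. Also write $\frac\mu2\|\hat x\|^2=\sup_y(\mu\langle y,\hat x\rangle-\frac\mu2\|y\|^2)$. For $z\in\operatorname{dom}f_0$, this gives

$$2\big(F(\hat x)-F(z)\big)=\sup_{y,d,v}\Big\{2\langle h(\xi),\hat x-z\rangle-V'(\xi)-2\sum_{i=0}^n\Gamma_i(p_i(\xi),q_i(\xi))\Big\}. \tag{18}$$

We use Proposition 3.6 with $\mathcal I=\{0,\dots,n\}$. It shows first that a finite $\varepsilon^*$ is attained.

For the upper bound, take an optimal path and define on all of $H^m$

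$$Q(\xi)=P_0(\xi)-W(\xi)-2\sum_{i:\,t_i^N>0}t_i^NG_i(p_i(\xi),q_i(\xi)).$$

This quadratic function is convex, since its quadratic part is $P_N-W$. By (7) and (8), it is nonnegative on $Z_H=\{h(\xi)=0\}$. Its coefficients form a finite matrix, so it attains its minimum there. A Lagrange multiplier $\hat x$ then satisfies

$$Q(\xi)\ge2\langle\hat x,h(\xi)\rangle\qquad\text{for all }\xi\in H^m .$$

The optimality system has fixed scalar coefficients and a right side linear in the $\bar x_i,\bar u_i$. So $\hat x$ can be taken to be a fixed linear combination of these vectors. By (8) and $t_i^N\le1$, the expression in braces in (18) is at most $\varepsilon^*\|z\|^2$. Take $z$ to be a minimizer of norm at most $1$.

For the lower bound, let $0\le\varepsilon<\varepsilon^*$ and take the instance from Proposition 3.6. By (i), $h(\xi)=h(\xi'')$ and $2\langle h(\xi),\hat x-z\rangle=W(\xi'')$. By (iii) and (18), $F(\hat x)-F(z)>\varepsilon/2$. By (iv), the domain of $F$ is a compact subset of the unit ball, so $F$ has a minimizer there. ∎

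### 3.5. Asymptotically optimal residual

Return to (1) with $n\ge2$ arbitrary maximal monotone operators and free calls. Let

$$\mathcal K=\Big\{((x,u_1),\dots,(x,u_n)):\sum_iu_i=0\Big\}\subset H^{2n}.$$

This is a model with $m=n$, $p_i=x$ and $q_i=u_i$. We assume that some solution has $\|\xi\|^2=n\|x\|^2+\sum\|u_i\|^2\le1$.

A method must now output, for each $i$, a pair $\zeta_i=(\hat x_i,\hat u_i)$ returned by a call to $A_i$. Its residual is

$$\operatorname{dist}(\zeta,\mathcal K)=\Big(\sum_i\big\|\hat x_i-\tfrac1n\textstyle\sum_j\hat x_j\big\|^2+\tfrac1n\big\|\sum_i\hat u_i\big\|^2\Big)^{1/2}.$$

Write $P[t]=\|\cdot\|^2-2\sum t_ip_iq_i$, and let $y_i=t_i-\frac1n\sum_j t_j$. Minimizing over the $u_i$ shows that

$$P[t]\succeq0\iff\|y\|^2\le n. \tag{19}$$

Let $N\ge n$, $\omega=\sqrt{12/(n^2-1)}$ and $D=(N-n+1)\omega$.

**Algorithm 2 (Cyclic splitting for the residual)**

1. Call the blocks cyclically. At call $k$, raise $t_{i_k}$ to $\min\{k\omega,D\}$.
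2. Run Algorithm 1 on this path from $P_0=\|\cdot\|^2$, but with $\alpha_k=\alpha_k'=t_{i_k}^k/\tau_k$.
3. Return the last answer from each block.

The coordinates of $t^k$ are the numbers $(k-n+1)\omega,\dots,k\omega$, clipped to $[0,D]$. Before clipping their variance is $1$, and clipping does not increase variance. By (19), the path is admissible. It ends at $(D,\dots,D)$.

**Theorem 3.10.** *Let $N\ge n\ge2$. Algorithm 2 has residual at most*

$$\frac{\sqrt{(n^2-1)/3}}{N-n+1}.$$

*If $\dim H\ge(N+2)(n+1)$, every deterministic method with $N$ free calls in any prescribed order has worst-case residual at least*

$$\frac{\sqrt{(n^2-1)/3}}{N+n^{3/2}/10}.$$

*Proof.* Let $S$ exchange the two entries of each pair. Then $S\mathcal K=\mathcal K^\perp$.

**Upper bound.** In Algorithm 2, $(\bar x_i,\bar u_i)$ is the latest answer from block $i$. With $t=t_i^{k-1}$ and $t^+=t_i^k$, for any $x',u'\in H$,

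$$\tau_k\langle\tilde x_k-x',\tilde u_k-u'\rangle=t^+\langle x_k-x',u_k-u'\rangle-t\langle\bar x_i-x',\bar u_i-u'\rangle+\frac{tt^+}{\tau_k}\langle x_k-\bar x_i,u_k-\bar u_i\rangle .$$

The last term is nonnegative. Hence (7) gives

$$D\big(\langle S\zeta,\zeta\rangle-2\langle S\zeta,\vartheta\rangle\big)\le\|\vartheta\|^2\qquad\text{for all }\vartheta\in\mathcal K .$$

Let $v$ be the projection of $S\zeta$ onto $\mathcal K$, so that $\|v\|$ is the residual. Monotonicity at the solution gives $\langle S\zeta,\zeta\rangle\ge2\langle v,\xi\rangle\ge-2\|v\|$. Taking $\vartheta=-Dv$ yields $\|v\|\le2/D$, which is the stated bound.

**Length of paths.** Consider any path in the given order that satisfies (19), now with an arbitrary starting point $t^0\in\mathbb R^n$. Put $c=1-1/n$.

While $t_i$ increases by $\tau$ at unit speed, $\frac13\sum_jy_j^3$ has derivative $y_i^2-\|y\|^2/n$. Here $y_i$ is affine with slope $c$. The quantity $\|y\|^2$ is quadratic with leading coefficient $c$, and it is at most $n$ at both ends. So $\frac13\sum_j y_j^3$ increases by at least

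$$\frac{c^2\tau^3}{12}+\frac{c\tau^3}{6n}-\tau=\frac{\tau^3}{(n\omega)^2}-\tau\ge2(\tau-n\omega).$$

Since $|\sum_j y_j^3|\le n^{3/2}$, summation gives

$$\min_i\,(t_i^N-t_i^0)\le\frac1n\sum_k\tau_k\le N\omega+\frac{\sqrt n}{3}\le\omega\Big(N+\frac{n^{3/2}}{10}\Big)=:D'.$$

**Lower bound.** Maximize $T$ over $t^0\in\mathbb R^n$ and $\tau\ge0$, subject to $P[t^k]\succeq0$ for $0\le k\le N$ and $t_i^N-t_i^0\ge T$ for all $i$. Slater's condition holds, and the value is at most $D'$.

Divide optimal multipliers by $D'$. Factor the multiplier of $P[t^{k-1}]\succeq0$ as the Gram matrix of $\xi^k$, as in Proposition 3.6. We obtain $\xi=\sum_k\xi^k$ and numbers $c_i\ge0$ with

$$\|\xi\|\le1,\qquad\sum_ic_i=1/D',\qquad\langle p_i(\xi),q_i(\xi)\rangle=0,\qquad 2\psi_k\ge c_{i_k}.$$

The last three relations come from the variables $T$, $t^0$ and $\tau$, respectively.

Repeat Steps 3 and 4 of that proposition, and require in addition that each answer from block $i$ satisfies

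$$\ell(X,U):=\langle X,q(\xi)\rangle+\langle p(\xi),U\rangle\le-2c_i. \tag{20}$$

To see that this is possible, subtract $\nu(\ell(X,U)+2c_i)$ from (13), where $\nu\ge0$. By induction, $\ell(\bar X,\bar U)\le-2(1-\pi)c_i$. So the result is at least

$$\langle X-\bar X-\nu p(\xi),\ U-\bar U-\nu q(\xi)\rangle-2\nu\pi c_i .$$

Choose $x$ so that the first factor is orthogonal to $H_k$. The value is then $(\pi+\nu)^2\psi_k-2\nu\pi c_i\ge0$.

Apply minimax with $0\le\nu\le M$, and let $M\to\infty$. The resulting points satisfy all the monotonicity inequalities, so they lie in a fixed compact set. They violate (20) by $O(1/M)$. A cluster point is the required answer.

Summing (20) over the output gives $\langle\zeta-\xi,S\xi\rangle\le-2/D'$. Since $S\xi\in\mathcal K^\perp$ and $\|S\xi\|\le1$, the residual is at least $2/D'$. ∎

**Remark 3.11.** Kim's method [3], applied to Spingarn's product-space operator [26], guarantees the residual $n/N$ after $N/n$ iterations. Algorithm 2 improves this asymptotically by the factor $\sqrt3\,n/\sqrt{n^2-1}$, which lies in $(\sqrt3,2]$.

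## 4. Applications

### 4.1. Application to finite sums with unequal budgets

**Theorem 4.1.** *Consider (17) with $\mu=0$ and a minimizer of norm at most $1$. Let $N_1,\dots,N_n\ge1$. There is a deterministic method with a prescribed order that uses $N_i$ gradients of $f_i$ and at most $\sum N_i$ proximal steps of $f_0$, and satisfies*

$$F(\hat x)-\min F\le2\sum_{i=1}^n\frac{L_i}{N_i^2}.$$

*In the dimension required by Theorem 3.9, every deterministic method with a prescribed order and $N_i$ calls to $f_i$ has worst-case error at least $\frac1{48}\sum L_i/N_i^2$. This holds even with proximal calls to the $f_i$ and any finite number of calls to $f_0$.*

*Proof.* On $Z$, with $e_i=d_i+t_iv_i$, the form at $t\in[0,1]^{n+1}$ is

$$\varepsilon z^2+\sum_{i\ge1}\Big[\frac{e_i^2+t_i(2-t_i)v_i^2}{L_i}+2(t_0-t_i)zv_i\Big].$$

It is positive semidefinite exactly when

$$\sum_{i\ge1}L_i\frac{(t_0-t_i)^2}{t_i(2-t_i)}\le\varepsilon. \tag{21}$$

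A term with $t_i=0$ is read as $0$ if $t_0=0$, and as $+\infty$ otherwise. Write $t_i=s_i^2$.

**Lower bound.** In $P_N-W$, the variable $v_0$ occurs only in $2(1-t_0^N)zv_0$. Hence $t_0^N=1$. By convexity, (21) holds along each segment of the path, and it implies

$$\sum_iL_i(s_0-s_i)^2\le2\varepsilon .$$

While $s_0$ runs through $(0,1]$, $s_i$ takes at most $N_i$ values, because $s_i=0$ is excluded. The set where $|s_0-s_i|>r$ therefore has measure at least $1-2N_ir$. This gives $\int_0^1(s_0-s_i)^2\,ds_0\ge1/(12N_i^2)$, so $\varepsilon\ge\frac1{24}\sum L_i/N_i^2$.

**Upper bound.** Take $\varepsilon=4\sum L_i/N_i^2$. Use calls to $f_0$ to move $s_0$ through all the numbers $j/N_i\in[0,1]$ in increasing order. Whenever $s_i=s_0<1$, first call $\nabla f_i$ and raise $s_i$ by $1/N_i$.

Then $0\le s_i-s_0\le1/N_i$ throughout, so the $i$th term in (21) is at most $4L_i/N_i^2$. Thus every $P_k$ is positive semidefinite on $Z$. At the end all $t_i=1$, and

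$$P_N-W=\varepsilon z^2+\sum_{i\ge1}(e_i^2+v_i^2)/L_i\succeq0 .$$

It remains to check a gradient call. It raises $t_i$ from $t=t_0$ to $t^+=t+\tau\le1$. Choose $b_k=t^+$ and $a_k=\tau^2/t^+$. With $e_i=d_i+tv_i$,

$$P_{k-1}\succeq\frac{4L_i}{N_i^2}z^2+\frac{e_i^2+t(2-t)v_i^2}{L_i},\qquad
\Delta_k=\frac{L_i}{2t^+}\Big(\tau z-\frac{\tau e_i}{L_i}+\frac{t(1+\tau)v_i}{L_i}\Big)^2 .$$

By the Cauchy–Schwarz inequality, $P_{k-1}\succeq\Delta_k$ follows from

$$\frac{N_i^2\tau^2}{4}+\tau^2+\frac{t(1+\tau)^2}{2-t}\le2t^+ .$$

The first term is at most $t^+$, because $\tau\le2\sqrt{t^+}/N_i$. Since $1+\tau\le2-t$, the other two sum to at most $t+\tau t^+\le t^+$. Theorem 3.9 now gives both bounds. ∎

**Remark 4.2.** By Hölder's inequality, the least total number of gradients needed for accuracy $\delta$, among deterministic methods with a prescribed order, is

$$\Theta\Big(n+\Big(\sum_iL_i^{1/3}\Big)^{3/2}\delta^{-1/2}\Big).$$

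It is attained with $N_i$ proportional to $L_i^{1/3}$, rounded up. Accelerated methods that use full gradients have the coefficient $n(\sum L_i)^{1/2}$. For $L_i=i^{-3}$, the coefficient drops from order $n$ to order $(\log n)^{3/2}$.

Equal constants $L_i$ are treated in [27]. Gradient sliding [28] separates the costs of two functions, and nesting it for more functions, as in [29], loses a constant factor at each level.

### 4.2. Application to Douglas–Rachford splitting

Let $A$ be maximal and $\mu$-strongly monotone, and let $B$ be maximal and $\beta$-cocoercive, where $\mu,\beta\ge0$. A solution is a pair with $u^*\in Bx^*$ and $-u^*\in Ax^*$. Fix $\sigma>0$, and assume that the Douglas–Rachford fixed point satisfies $\|x^*+\sigma u^*\|\le1$. This includes mixed variational inequalities with a maximal strongly monotone operator, by taking for $B$ the subdifferential of the convex term.

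**Theorem 4.3.** *Let $\sinh\chi=\sqrt{\mu\beta}$, $N\ge1$ and $\dim H\ge6(N+1)$. Among deterministic methods that call resolvents with arbitrary steps in the order $B,A,\dots,B,A$, with $N$ calls to each operator, the least worst-case value of $\|\hat x-x^*\|$ is $1/\Theta_N$, where*

$$\Theta_N=\cosh(2N\chi)+\sigma\mu\,\frac{\sinh((2N-1)\chi)}{\sinh\chi}.$$

*For $\chi=0$ this means $\Theta_N=1+(2N-1)\sigma\mu$. The value is the same if either or both operators are subdifferentials.*

*Proof.* Take $(p_1,q_1)=(x-\beta u,\,u)$ and $(p_2,q_2)=(x,\,-u-\mu x)$, with free calls. By Theorem 3.7 and scaling, we must maximize $\gamma$ over admissible paths from $(x+\sigma u)^2$ that end with $P\succeq\gamma x^2$. Here

$$P=s^2x^2-2d\,xu+r^2u^2,\qquad s=\sqrt{1+2\mu t_2},\quad r=\sqrt{\sigma^2+2\beta t_1},\quad d=t_1-t_2-\sigma .$$

Admissibility means $|d|\le rs$. Taking every step as long as possible moves between the curves $d=-rs$ and $d=rs$. This gives $r_0=\sigma$, $s_0=1$ and

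$$r_k=r_{k-1}+2\beta s_{k-1},\qquad s_k=s_{k-1}+2\mu r_k .$$

By induction, this path $\hat t$ dominates every admissible path coordinatewise. Indeed, if $t_2\le\hat t_2$, then admissibility gives

$$t_1-\sigma-\hat t_2-r(t_1)s(\hat t_2)\le0 .$$

The left side is convex in $t_1$, negative at the old value of $\hat t_1$, and zero at the new one. So $t_1$ is at most the new value. Calls to $A$ are treated in the same way.

Let $r,s,d$ be the values before the last step, and let that step have length $\tau$. Then

$$\gamma\le s^2+2\mu\tau-(d-\tau)^2/r^2\le(s+\mu r)^2\le(s_{N-1}+\mu r_N)^2 .$$

Equality is attained by following $\hat t$ and then taking $\tau=d+\mu r^2$.

Put $\Theta_k=s_k-\mu r_k$, so that $\Theta_N=s_{N-1}+\mu r_N$. These numbers satisfy

$$\Theta_{k+1}=2(1+2\mu\beta)\Theta_k-\Theta_{k-1},\qquad\Theta_0=1-\sigma\mu,\qquad\Theta_1=1+2\mu\beta+\sigma\mu,$$

which gives the formula.

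Finally, before every call the optimal form is $(sx\pm ru)^2$. By (6), $p+\lambda_kq$ is proportional to $sx\pm ru$. So the call is an ordinary resolvent of $B$ or $A$ with step $r/s>0$. ∎

**Remark 4.4.** For $\beta=0$, the order $1/N$ is known [30], and the optimal leading constant is studied in [31]. Linear factors for particular splitting schemes are given in [32,33]. Theorem 4.3 covers both regimes and is exact for each $N$.

## 5. Illustrations

The following hand computations recover known constants and serve as checks on the programs.

**Example 5.1.** Take gradient calls to one $\mu$-strongly convex, $L$-smooth function, with $0<\mu<L$. Then $m=1$, $\lambda=\beta=1/(L-\mu)$, $p=\beta L$ and $q=-\mu$. Start from $P_0=1$, and put $T_k=2\beta L^2t^k$ and $\varkappa=\mu/L$. With $b_k=t^k$ and $a_k=\tau_k^2/t^k$, equality in (5) reads

$$\big((1-\varkappa)T_k-T_{k-1}\big)^2=4T_k(1+\varkappa T_{k-1}).$$

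The larger root gives the recursion and the optimal factor $1/(1+\varkappa T_N)$ of [13,14].

**Example 5.2.** In Theorem 3.9, take $n=1$, $\mu=0$, $L_1=1$ and $N$ gradient calls. Restricting (5) to $v_1=0$ gives $(1+1/\varepsilon)\tau_k^2\le2t_1^k$ at each gradient call. The final inequality gives $(1+1/\varepsilon)(1-t_1)^2\le1$ for the final $t_1$.

Let $\theta_0=1$, $\theta_k^2-\theta_k=\theta_{k-1}^2$ for $1\le k<N$, and $\theta_N^2-\theta_N=2\theta_{N-1}^2$, with positive roots. Then $\varepsilon\ge1/(\theta_N^2-1)$. This gives the optimal constant found in [17].

**Example 5.3.** Take one monotone operator with a fixed step $\lambda$, so that $p=1$ and $q=0$. Let $P_0=1$, $\tau_k=2\lambda$ and $\alpha_k=\alpha_k'=k$. Algorithm 1 becomes

$$w_{k+1}=\frac{k}{k+1}\big(2J^A_\lambda(w_k)-w_k\big).$$

This is Kim's method [3] in the Halpern form of [15].

## 6. Conclusion

For deterministic methods with a prescribed order of calls, in high dimension, a semidefinite program gives both the optimal method and the matching lower bound. We proved this for the distance to a solution of (3) and for the objective error in (17).

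The residual bound is sharp only asymptotically in $N$. The results do not cover adaptive or random orders, general operator-valued couplings, or classes defined by two separate inequalities, such as monotone Lipschitz operators. They determine the best achievable rates, and do not compute the worst case of the particular scheme (2).
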